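# On the limits of fictitious play for the approximation of minimax regret rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guggenberger and Huang (2025) approximate minimax regret treatment rules by fictitious play and ask which updating weights are best. We bound what any choice of weights can achieve, for binary outcomes and a fixed number $T$ of treatments. With a large number $N$ of observations per treatment, there is a finite parameter space on which the algorithm's error bound after $n\le cN^{(T-1)/2}$ iterations is at least $cn^{-2/(T-1)}$ times minimax regret. The obstacle is that nature's strategy has only $n$ support points. For the best such strategy the exponent is exact: on every compact parameter space, its Bayes regret is within order $N^{-1/2}n^{-2/(T-1)}$ of minimax regret, up to logarithmic factors in $n$. A deterministic method that learns the parameter space only from nature's best responses needs, in the worst case, order $N^{(T-1)/2}$ of them to reduce its error to a small fixed multiple of $N^{-1/2}$, and that many suffice.

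We also study two treatments with unrestricted means, no data on the first, a very large sample on the second, and a generic grid with small step $\varepsilon$. Under the recommended weights $(5+n)^{-.7}$, every iterate from a polylogarithmic time until about $\varepsilon^{-10/7}$ has almost twice the minimax regret. Under the weights $1/n$, a rule that is nearly optimal on the grid appears within $O(1/\varepsilon)$ iterations.

## 1 Introduction

A policymaker observes successes and failures under $T$ treatments and must then choose one of them. She knows that the vector of success probabilities lies in a set $M$, and she wants a rule with the smallest possible maximal regret over $M$. Such rules are rarely available in closed form. Guggenberger and Huang (2025, GH from now on) compute them by fictitious play. In each iteration nature picks the state that is worst for the current rule, the policymaker finds the Bayes rule against a weighted average of nature's past choices, and that Bayes rule is averaged into the current rule.

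The method allows for an arbitrary set $M$, reports a bound on its own error, and keeps nature's strategy sparse. GH show that it converges, but give no rate. They find numerically that the weights $(5+n)^{-.7}$ do better than Robinson's (1951) weights $1/n$, and they leave open how the speed depends on the weights and which weights are optimal.

This paper shows how much such tuning can achieve. To describe the results, suppose there are $N$ observations per treatment, so that minimax regret is at most of order $N^{-1/2}$.

Our main result determines the cost of sparsity. In the worst case over $M$, a prior whose Bayes regret is within $\xi N^{-1/2}$ of minimax regret needs
$$\min\{1/\xi,\,N\}^{(T-1)/2}$$
support points, for small $\xi$ and large $N$ and up to a power of $\ln(1/\xi)$ (Theorems 1 and 2). Fictitious play adds one point per iteration. Therefore no weights, initialization, or tie-breaking rule can make its relative error bound decay faster than $n^{-2/(T-1)}$ uniformly over problems. The upper bound is of separate interest: for given $\xi$, the required number of support points is bounded uniformly over all sample sizes and all compact $M$.

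Finding a good rule can be much harder than bounding minimax regret from below. For a deterministic method that learns about $M$ only through nature's best responses, order $N^{(T-1)/2}$ responses are necessary in the worst case, and sufficient, for any small fixed $\xi$ (Theorem 3).

These lower bounds use finite sets $M$ built for the purpose. We therefore also study an example with no a priori information, the one that GH solve analytically, in which one of two treatments has no data. A two-point prior is least favorable there. Nevertheless, on a generic fine grid with step $\varepsilon$ and with a sufficiently large second sample, the weights $(C_0+n)^{-\eta}$ with $\eta<1$ give rules that are about as bad as a coin toss, from a polylogarithmic time until roughly iteration $\varepsilon^{-1/\eta}$. The exponent $1/\eta$ is exact (Theorem 4).

Earlier lower bounds for fictitious play in zero-sum games include Daskalakis and Pan (2014), Wang (2025), and Abernethy, Lazarsfeld, and Wibisono (2026), the last of which obtains arbitrarily slow polynomial rates. These papers construct fixed matrix games and use Robinson's weights. Our bounds concern treatment choice problems, cover other weights, and hold over a range of iterations that grows with the problem. Hazan and Koren (2016) study best-response oracles in general matrix games. The idea of deriving an iteration bound from sparsity is familiar from the Frank–Wolfe method, see Jaggi (2013).

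Regarding upper bounds, a game with $f$ rules and bounded payoffs has an $\epsilon$-least favorable prior with $O(\epsilon^{-2}\ln f)$ support points. See Althöfer (1994), Lipton and Young (1994), and, for statistical decision problems, Aradillas Fernández et al. (2025). Here $\ln f$ is of order $N^T$. Montiel Olea and Zubova (2026) use a Lipschitz argument to bound the error from an evenly spaced grid for a bounded normal mean, and their bound grows with the size of the parameter space. Theorem 2 has no such growth. The intuition for our exponent is that confining a prior to a region $m$ standard errors wide costs order $m^{-2}$, an effect Bickel (1981) found in estimation.

Section 2 presents the model and the bounds that hold for all weights. Section 3 treats the example without a priori information, and Section 4 concludes. All proofs are in the Appendix.

## 2 The model, sparse strategies for nature, and bounds for all weights

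There are $T\ge2$ treatments, and we write $d=T-1$. Outcomes are binary and assignment is fixed. The sample is $w=(n_1,\dots,n_T)$, where the $n_t$ are independent and binomial with parameters $N_t$ and $\mu_t$. We order the treatments so that $0\le N_1\le\dots\le N_T$. The mean vector $\mu$ lies in a nonempty compact set $M\subset[0,1]^T$.

A rule $\delta$ chooses treatment $t$ with probability $\delta_t(w)$. Its regret is
$$R(\delta,\mu)=\sum_{t}L_t(\mu)E_\mu\delta_t(w),\qquad L_t(\mu)=\max_s\mu_s-\mu_t .$$
For a measure $\nu$ on $M$, let $R(\delta,\nu)=\int R(\delta,\mu)\,d\nu(\mu)$ and $B(\nu)=\min_\delta R(\delta,\nu)$. Define
$$V(M)=\min_\delta\max_{\mu\in M}R(\delta,\mu),\qquad V_k(M)=\sup\{B(\nu):\nu\text{ is a prior on at most }k\text{ points of }M\}.$$
Finally, let
$$\sigma_t=(1+N_t)^{-1/2},\qquad \sigma=\sigma_1,\qquad H=\prod_{t=2}^T(1+N_t)^{1/2}.$$
In this section and its proofs, $c$ and $C$ are positive constants that depend only on $T$ and may change from line to line. We always have $V(M)\le C\sigma$, by Lemma 2 in the Appendix, so we measure errors in multiples of $\sigma$.

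**The algorithm.** Algorithm 1 of GH starts from a finite set $M_\varepsilon\subset M$, a rule $\delta^1$, the measure $\nu^0=0$, and weights $\alpha_n\in[0,1]$. For $n=1,2,\dots$ it computes
$$\mu^n\in\arg\max_{\mu\in M_\varepsilon}R(\delta^n,\mu),\qquad \nu^n=(1-\alpha_n)\nu^{n-1}+\alpha_nI(\mu^n),$$
$$\delta^n_{BR}\in\arg\min_\delta R(\delta,\nu^n),\qquad \delta^{n+1}=(1-\alpha_{n+1})\delta^n+\alpha_{n+1}\delta^n_{BR},$$
where $I(\mu)$ is a unit point mass. When $M$ is finite we take $M_\varepsilon=M$. With $R^n=B(\nu^n)$ and $\bar R^n=R(\delta^n,\mu^n)$, the reported interval
$$I_n=\Big[\max_{m\le n}R^m,\ \min_{m\le n}\bar R^m\Big]$$
contains $V(M_\varepsilon)$. Its lower endpoint is at most $V_n(M)$, because $\nu^m$ has mass at most one and at most $m$ support points.

### 2.1 The number of support points

**Theorem 1.** *If $N_2\ge C$, there is a finite set $M$ with $V(M)\ge c\sigma$ such that*
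$$V_k(M)\le\big(1-ck^{-2/d}\big)V(M)\qquad\text{for all }1\le k\le cN_2^{d/2}.$$
*On this set, for all weights, initial rules, and tie-breaking rules, the interval $I_n$ has length at least $cn^{-2/d}V(M)$ for all $n\le cN_2^{d/2}$.*

**Comments.** 1. One set $M$ works for all $k$ in the stated range and for all weights, even weights chosen with full knowledge of $M$. For small $\xi$, GH's stopping rule with threshold $\xi\sigma$ cannot be met before iteration $c\min\{1/\xi,N_2\}^{d/2}$. The same order applies to any method that certifies its error with a prior and adds a bounded number of states per iteration.

2. By the minimax theorem, $V_k(M)$ is also the supremum of $V(G)$ over sets $G\subset M$ with at most $k$ points. The theorem therefore limits the accuracy of every discretization with $k$ points, however they are placed.

3. The states in $M$ form a $d$-dimensional checkerboard on which treatments 1 and 2 alternate in being best. A prior on $k$ states has a boundary of relative size at least of order $k^{-1/d}$. The policymaker exploits this by moving her decision boundaries, and gains an amount of the order of its square.

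The next result shows that no worse example exists, apart from logarithmic factors.

**Theorem 2.** *For all sample sizes, every compact $M$, and every $\xi\in(0,1/3]$, we have $V(M)-V_k(M)\le\xi\sigma$ whenever*
$$k\ge C\min\{\xi^{-d/2},H\}\,(\ln(1/\xi))^{2T}.$$

**Comments.** 1. If $N_2=\dots=N_T$, then $H=(1+N_2)^{d/2}$, and the two theorems match up to the logarithmic factor for all small $\xi$ and large $N_2$. This covers balanced samples and unbalanced samples with two treatments. For other designs they match when $\xi\ge1/N_2$.

2. The theorem asserts that a sparse prior exists. It does not assert that fictitious play finds it.

3. The proof gives the policymaker about $\xi N_t$ additional observations on each treatment. They are worth little to her, but they confine the posterior to a region about $\xi^{-1/2}$ standard errors wide. Within that region only states with two nearly tied treatments matter, which removes one dimension.

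### 2.2 The number of best responses

We now turn from the error bound to the rule itself.

**Definition (best-response procedure).** *A best-response procedure is a deterministic algorithm that is given the sample sizes but not $M$. In each round it submits a rule $\delta$ and receives the lexicographically first maximizer of $R(\delta,\cdot)$ over $M$. After its last round it outputs a rule.*

Fictitious play is such a procedure if nature breaks ties lexicographically and if the initial rule, the weights, and the policymaker's tie-breaking depend on $M$ only through nature's earlier responses. This includes adaptive weights and GH's practice of reporting the best iterate.

**Theorem 3.** *(i) For all sample sizes and every best-response procedure with $n$ rounds, there is a set $M$ with $n+1$ points on which the output has maximal regret at least $\sigma/64$, although*
$$V(M)\le2T\sigma\exp\Big\{-\frac1{256}\Big(\frac H{n+1}\Big)^{2/d}\Big\}.$$

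*(ii) For all sample sizes and every $\xi\in(0,1/3]$, some best-response procedure with at most $CH(\ln(1/\xi))^{2T}$ rounds outputs, for every compact $M$, a rule with maximal regret at most $V(M)+\xi\sigma$.*

**Comments.** 1. By (i), coming within any fixed factor of minimax regret takes order $H$ rounds in the worst case. The procedure in (ii) shows that this count is sharp and is not meant as a practical method.

2. GH compare fictitious play with multiplicative weights and count sparsity in favor of the former. In the worst case, the iteration counts strongly favor the latter. On the set in (i), Bayes responses have regret at most $\sigma$. Multiplicative weights on nature's side therefore reach error $\xi\sigma$ in $O(\xi^{-2}\ln|M|)$ iterations (Freund and Schapire, 1999). For small fixed $\xi$ and $n$ a small multiple of $H$, this is $O(\ln H)$ iterations against order $H$. Both methods evaluate regret at every state in every iteration, but fictitious play keeps only the maximizer.

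## 3 Unbalanced samples without a priori information

Let $T=2$, $N_1=0$, $N_2\ge1$, and $M=[0,1]^2$. By Proposition 4 of GH and its proof, the rule $\delta_2=n_2/N_2$ is minimax regret, $V(M)=1/4$, and the uniform prior on $(0,1/2)$ and $(1,1/2)$ is least favorable. Tossing a fair coin has maximal regret $1/2$.

Let $\Gamma$ be the set of multiples of $\varepsilon$ in $[\varepsilon,1-\varepsilon]$, and run the algorithm on
$$M_\varepsilon=(\Gamma\cup\{0,1\})\times\Gamma .$$
We use the weights $\alpha_n=(C_0+n)^{-\eta}$ that GH take from Leslie and Collins (2006).

**Theorem 4.** *Fix $C_0\ge0$, $\eta\in(0,1]$, and $\xi\in(0,1/8)$. There is a constant $K$ such that the following holds for all $\varepsilon<1/K$ outside a countable set, all $N_2$ that are sufficiently large given $\varepsilon$, and all initial rules and tie-breaking rules.*

*(i) If $\eta<1$, then $\bar R^n\ge1/2-\xi$ for every $n$ with*
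$$(\ln(1/\varepsilon))^{6/(1-\eta)}\le n\le\big(\varepsilon\ln^2(1/\varepsilon)\big)^{-1/\eta}.$$

*(ii) We have $\bar R^n\le1/4+\xi$ for some $n$ with $\varepsilon^{-1/\eta}\le n\le K\varepsilon^{-1/\eta}$.*

**Comments.** 1. With $\eta=.7$ the poor iterates last until about iteration $\varepsilon^{-1.43}$. With Robinson's weights, a rule that is nearly optimal on the grid appears by iteration $K/\varepsilon$. Part (i) makes no claim about the first polylogarithmically many iterations.

2. With a large sample, the Bayes response acts like a nearest-neighbor rule on the values of $\mu_2$ that nature has played. Nature responds near the jumps of that rule and so keeps adding new values. At each played value near $1/2$, the averaged rule stays randomized only if nature returns within about $1/\alpha_n$ iterations. Soon there are too many such values for this to be possible.

3. The countable exceptional set rules out exact ties. We give no explicit bound on $N_2$, and the theorem does not describe the sample sizes in GH's tables.

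## 4 Conclusion

Uniformly over treatment choice problems with binary outcomes, no choice of weights makes the relative error bound of fictitious play decay faster than $n^{-2/(T-1)}$. This exponent is exactly the cost of restricting nature to $n$ states. Deterministic methods that use only nature's best responses also need a number of rounds that grows polynomially with the sample size. In one unrestricted example, weights that forget faster than Robinson's cause a long stretch of poor iterates.

We do not know whether smaller supports always suffice when $M$ is convex, or whether Theorem 4 extends to grids that are fine relative to sampling error.

## 5 Appendix

Let $\mathrm{KL}(x,\theta)$ be the Kullback–Leibler divergence between Bernoulli laws with means $x$ and $\theta$. We use
$$\partial_\theta\mathrm{KL}(x,\theta)=\frac{\theta-x}{\theta(1-\theta)},\qquad 4\le\frac1{\theta(1-\theta)}\le10\ \text{ on }[1/8,7/8].\tag{5.1}$$

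**The construction for Theorem 1.** Write $|z|$ for the $\ell_1$ norm on $\mathbb Z^d$. Fix $\rho\in(0,1)$ and $A\ge6$, depending only on $T$, such that
$$\sum_{z\in\mathbb Z^d}|z|\rho^{|z|}\le\frac1{32d},\qquad e^{-(A-5)/2}\le\rho .$$
Put $\beta=1/(20A)$ and $m=\lfloor\sqrt{N_2}/(8A)\rfloor$. Let $K_2=N_1+N_2$, and $K_t=N_t$ for $t\ge3$. For $i=(i_2,\dots,i_T)$ in $\mathcal I=\{1,\dots,m\}^d$ define
$$\theta_{i2}=\frac58+\frac{Ai_2}{\sqrt{K_2}},\qquad\theta_{it}=\frac14+\frac{Ai_t}{\sqrt{K_t}}\quad(t\ge3),\qquad s_i=(-1)^{i_2+\dots+i_T}.$$
Given numbers $\Delta_i\in(0,\beta\sigma]$, to be chosen later, state $i$ is the mean vector
$$(\theta_{i2}+s_i\Delta_i,\ \theta_{i2},\ \dots,\ \theta_{iT}).$$
Treatment 1 is best if $s_i=1$, and treatment 2 is best if $s_i=-1$. Choosing the wrong one of the two loses $\Delta_i$. The other treatments are worse than both in every state.

Let $p_i(w)$ be the probability of $w$ in state $i$, and let $F=\sum_is_ip_i$. Call $i$ and $j$ neighbors if $|i-j|=1$.

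**Lemma 1.** *There is $\gamma\in(0,1)$, depending only on $T$, such that the following holds for $N_2\ge C$ and every choice of the $\Delta_i$. For every ordered pair of neighbors $(i,j)$ and every $\lambda\in[20A/\sqrt{N_2},1/8]$, writing $q=p_i+p_j$, there is a set $U_{ij}$ of samples with $q(U_{ij})\ge\gamma\lambda$ on which*
$$-2\lambda q\le s_iF<0,\qquad p_l\le\rho^{|l-j|}q\quad\text{for all }l\ne i,j.\tag{5.2}$$

**Proof.** Put $y_2=n_1+n_2$, $y_t=n_t$ for $t\ge3$, and $x_t=y_t/K_t$. Suppose $i$ and $j$ differ in coordinate $u$. Let $\mathcal W$ consist of the integer vectors $(n_1,y_2,\dots,y_T)$ such that

- $0\le n_1\le N_1$ and $|n_1-N_1\theta_{i2}|\le\sqrt{N_1}$;
- $|x_t-\theta_{it}|\le K_t^{-1/2}$ for all $t\ge2$ with $t\ne u$;
- $x_u$ lies between $\theta_{iu}$ and $\theta_{ju}$.

For large $N_2$ each such vector is a possible sample, and each $n_t$ is within $3A\sqrt{N_t}$ of its mean in state $i$. Stirling's formula therefore gives
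$$p_i(w)\ge c\prod_{t=1}^T\sigma_t\quad\text{on }\mathcal W.\tag{5.3}$$

We first prove the second inequality of (5.2) on all of $\mathcal W$. Let $p_l^0$ be $p_l$ with $\Delta_l$ replaced by zero. Up to a factor that does not depend on $l$, it equals $\exp\{-\sum_{t\ge2}K_t\mathrm{KL}(x_t,\theta_{lt})\}$. Integrating the score $(n_1-N_1v)/(v(1-v))$ from $v=\theta_{l2}$ to $v=\theta_{l2}+s_l\Delta_l$ gives
$$|\ln(p_l/p_l^0)|\le10\beta(2+A|l-i|)\le1+|l-i|.\tag{5.4}$$

For $l\ne i,j$, let $l'$ be the nearer of $i$ and $j$ to $l$. If $r=|l_t-l'_t|\ge1$, then
$$K_t\big[\mathrm{KL}(x_t,\theta_{lt})-\mathrm{KL}(x_t,\theta_{l't})\big]\ge Ar.\tag{5.5}$$
Indeed, for $t\ne u$ the left side is at least $2(Ar-1)^2-5$ by (5.1). For $t=u$ it is at least $2A^2r^2$, because $\theta_{l'u}$ lies between $x_u$ and $\theta_{lu}$. By (5.4) and (5.5), $p_l\le e^{-(A-5)|l-l'|}q$. Since $|l-j|\le2|l-l'|$, the claimed inequality follows. In particular, $\sum_{l\ne i,j}p_l\le q/32$.

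Now fix every coordinate except $y_u$, and follow $f=s_iF/q$ along the resulting line in $\mathcal W$. At the end next to $\theta_{iu}$, the calculation used for $t\ne u$ gives $p_j\le e^{3-A}p_i$, so $f\ge1/2$. At the other end, likewise, $f\le-1/2$.

Raising $y_u$ by one changes $\ln(p_l/p_j)$ by the difference of the log odds of $\theta_{lu}$ and $\theta_{ju}$. It therefore changes $\ln(p_l/q)$ by at most $10A(|l-j|+1)/\sqrt{K_u}$. Using $|x-x'|\le\max\{x,x'\}\,|\ln(x/x')|$ and the bound on $p_l/q$, we see that $f$ moves by at most $40A/\sqrt{K_u}$ per step. Each line thus contains at least $\lambda\sqrt{K_u}/(40A)$ points with $-2\lambda\le f<0$.

Let $U_{ij}$ consist of these points. There are at least $c\sigma_1^{-1}\prod_{t\ge2,\,t\ne u}\sqrt{K_t}$ lines, so (5.3) gives $q(U_{ij})\ge\gamma\lambda$. $\square$

On $U_{ij}$, (5.2) implies $|p_i-p_j|\le(1/4+1/32)q$, and hence
$$p_i\ge q/3,\qquad p_j\ge q/3.\tag{5.6}$$
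Thus $i$ and $j$ are the two most likely states there. Sets that belong to different unordered pairs are consequently disjoint.

**Proof of Theorem 1.** *Step 1: equalizing regret.* A *sign rule* uses only treatments 1 and 2, and chooses 1 where $F>0$ and 2 where $F<0$. Let $e_i(\Delta,\delta)$ be the probability that $\delta$ misses the best treatment in state $i$. A sign rule misses it on $U_{ij}$. Lemma 1 with $\lambda=1/8$ and (5.6) therefore give $e_i\ge e_*:=\gamma/24$ for every sign rule.

Put $v=e_*\beta\sigma$. Consider pairs $(\Delta,\delta)$ with $\Delta\in[v,\beta\sigma]^{\mathcal I}$ and $\delta$ a rule on treatments 1 and 2. Map such a pair to the set of all $(\Delta',\delta')$ for which
$$\Delta_i'=v/\max\{e_*,e_i(\Delta,\delta)\}\ \text{ for all }i,\qquad\delta'\text{ is a sign rule for }\Delta .$$
This correspondence maps a compact convex set into itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem it has a fixed point $(\Delta,\delta^*)$. Let $M$ be the resulting set of states.

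The rule $\delta^*$ has regret $\Delta_ie_i=v$ in every state. It is also a Bayes rule for the prior proportional to $1/\Delta_i$, under which the posterior mean of $\mu_1-\mu_2$ has the sign of $F$. Hence $V(M)=v\ge c\sigma$.

*Step 2: improving on $\delta^*$.* Let $\nu$ be a prior with at most $k$ support points, and put
$$h_i=\nu_i\Delta_i,\qquad\|h\|=\sum_ih_i\ge v,\qquad D(h)=\sum_{\{i,j\}\text{ neighbors}}|h_i-h_j|.$$
Order each pair of neighbors so that $h_i\ge h_j$. On $U_{ij}$, change the decision of $\delta^*$ to the other treatment with probability $\gamma\lambda/q(U_{ij})$. A change made with probability one at a sample in $U_{ij}$ would lower Bayes regret by
$$s_i\sum_lh_ls_lp_l=h_js_iF+(h_i-h_j)p_i+\sum_{l\ne i,j}(h_l-h_j)s_is_lp_l .$$
By (5.2) and (5.6), this is at least
$$q\Big[-2\lambda h_j+\frac{h_i-h_j}3-\sum_l\rho^{|l-j|}|h_l-h_j|\Big].$$

Telescoping along a fixed shortest lattice path gives $\sum_j|h_{j+z}-h_j|\le|z|D(h)$, where the sum is over $j$ with $j,j+z\in\mathcal I$. Each $j$ belongs to at most $2d$ pairs. Summing over the disjoint sets $U_{ij}$ yields
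$$v-B(\nu)\ge\gamma\lambda\Big[\Big(\frac13-\frac1{16}\Big)D(h)-4d\lambda\|h\|\Big]\ge\gamma\lambda\Big[\frac{D(h)}4-4d\lambda\|h\|\Big].\tag{5.7}$$

*Step 3: a sparse prior has a large boundary.* Assume $k^{1/d}\le m/2$, and let $S\subset\mathcal I$ with $1\le|S|\le k$. The Loomis–Whitney (1949) inequality states that $|S|^{d-1}$ is at most the product, over the $d$ coordinate directions, of the number of lines in that direction that meet $S$. So in some direction at least $|S|^{1-1/d}\ge k^{-1/d}|S|$ lines meet $S$.

At most $|S|/m\le k^{-1/d}|S|/2$ of these lines lie entirely in $S$. Each of the others contains a pair of neighbors with exactly one member in $S$. Applying this to $S=\{i:h_i>x\}$ and integrating over $x>0$ gives
$$D(h)\ge\tfrac12k^{-1/d}\|h\|.$$

Take $\lambda=k^{-1/d}/(64d)$. If $k\le cN_2^{d/2}$, then $\lambda$ is in the range of Lemma 1 and $k^{1/d}\le m/2$. Now (5.7) gives
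$$v-B(\nu)\ge\frac{\gamma}{1024d}\,k^{-2/d}\,v .$$
The statement about $I_n$ follows because $I_n$ contains $[V_n(M),V(M)]$. $\square$

**Preliminaries for Theorems 2 and 3.** Let $\phi_t=\arcsin\sqrt{\mu_t}$ and $\hat\phi_t=\arcsin\sqrt{n_t/N_t}$, reading $0/0$ as $1/2$. A difference of two means is at most the corresponding difference on this scale in absolute value. Put $Z=\max_t|\hat\phi_t-\phi_t|/\sigma_t$.

Two Bernoulli laws at distance $x\le\pi/2$ on this scale have divergence at least $-2\ln\cos x\ge x^2$. Chernoff's bound gives $P_\mu(|\hat\phi_t-\phi_t|\ge x)\le2e^{-N_tx^2}$, and since $2e^{\pi^2/4}<24$,
$$P_\mu(Z\ge z)\le24Te^{-z^2}\quad\text{for all }z\ge0.\tag{5.8}$$

Divide the range $[0,\pi/2]$ of $\phi_t$ into $\lceil1/\sigma_t\rceil$ equal intervals. A *cell* is a product of such intervals. A *$J$-box* is a product of at most $J$ consecutive intervals in each coordinate.

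**Lemma 2.** *Let $\xi\in(0,1/3]$, $\ell=\ln(1/\xi)$, and $a=\sqrt{2\ell}$. There is a compact convex set $\mathbb D_\xi$ of rules with the following properties.*

*(a) Every rule in $\mathbb D_\xi$ has regret at most $Ca\sigma$ on $[0,1]^T$. For every rule $\delta$ there is $\delta^\circ\in\mathbb D_\xi$ such that, for all $\mu$,*
$$R(\delta^\circ,\mu)\le\sum_t\min\{L_t(\mu),4a\sigma\}E_\mu\delta_t+C\sigma\xi .$$

*(b) For every $J$-box $X$ there are an integer $r\le C\ell^{T+1/2}\min\{J^d,H\}$, a map $\psi:X\to\mathbb R^r$, and a linear map $z$ from rules to $\mathbb R^r$ such that*
$$|R(\delta,\mu)-\psi(\mu)'z(\delta)|\le Ca\sigma\xi\qquad\text{for all }\delta\in\mathbb D_\xi,\ \mu\in X .$$

**Proof.** (a) Let $\hat t$ maximize $\hat\phi_t-a\sigma_t$. Call $t$ *plausible* at $w$ if $\hat\phi_t+a\sigma_t\ge\hat\phi_{\hat t}-a\sigma_{\hat t}$. Let $\mathbb D_\xi$ consist of the rules that use only plausible treatments. If $b$ is a best treatment at $\mu$ and $t$ is plausible, then
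$$L_t(\mu)\le\phi_b-\phi_t\le(a+Z)(\sigma_b+\sigma_t)\le2\sigma(a+Z).\tag{5.9}$$
With (5.8), this proves the first claim.

Define $\delta^\circ$ by replacing each implausible choice of $\delta$ with $\hat t$. When $Z\le a$, an implausible treatment is worse than $\hat t$, and a plausible one loses at most $4a\sigma$. By (5.8), (5.9), and the Cauchy–Schwarz inequality, the event $Z>a$ contributes at most $C\sigma e^{-a^2/2}=C\sigma\xi$ to regret.

(b) Call a cell *critical* if it contains a point with $|\phi_s-\phi_t|\le2a(\sigma_s+\sigma_t)$ for some $s<t$. On any other cell, (5.9) shows that a rule in $\mathbb D_\xi$ errs only when $Z>a$. Its regret there is at most $C\sigma\xi$, and we set $\psi=0$.

For given $s<t$ and a given interval in coordinate $t$, at most $Ca$ intervals in coordinate $s$ can satisfy the defining inequality, because $\sigma_t\le\sigma_s$. Hence $X$ contains at most $Ca\min\{J^d,H\}$ critical cells. It remains to approximate regret on one cell by $C\ell^T$ functions.

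Let $\mu^0$ be the center of the cell on the $\phi$ scale, and let $h_t\le\pi\sigma_t/4$ be its half-widths. For $\mu$ in the cell,
$$|\mu_t-\mu_t^0|=|\sin(\phi_t-\phi_t^0)\sin(\phi_t+\phi_t^0)|\le h_t(\sin2\phi_t^0+h_t)\le2h_t\sin2\phi_t^0 .$$
So $\chi_t=(\mu_t-\mu_t^0)/\sqrt{\mu_t^0(1-\mu_t^0)}$ satisfies $|\chi_t|\le\pi\sigma_t$, and $\sum_tN_t\chi_t^2\le10T$.

Let $U_{ti}$ be the individual outcomes, standardized to have mean zero and variance one under $\mu^0$. The likelihood ratio of $\mu$ to $\mu^0$ is $\prod_{t,i}(1+\chi_tU_{ti})$. Expand the product and let $\Pi_\mu$ collect the terms of degree at most $g=\lceil3\ell\rceil$. Distinct terms are orthogonal under $\mu^0$, so the remainder has second moment at most
$$\sum_{j>g}\frac{(10T)^j}{j!}\le2^{-g}e^{20T}\le C\xi^2 .$$

We have $L_t(\mu)\le L_t(\mu^0)+2\sigma$. By (5.9) applied at $\mu^0$, the variable $\sum_tL_t(\mu)\delta_t(w)$ therefore has second moment at most $Ca^2\sigma^2$ under $\mu^0$. Cauchy–Schwarz gives
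$$\Big|R(\delta,\mu)-\sum_tL_t(\mu)E_{\mu^0}[\delta_t\Pi_\mu]\Big|\le Ca\sigma\xi .$$
The approximating sum is a linear combination of the products of some $L_t(\mu)$ with a monomial in $\mu$ of degree at most $g$. There are at most $C\ell^T$ such products, and their coefficients are linear in $\delta$. $\square$

The next lemma says that a slightly larger sample can be simulated. Results of this kind are due to Helgeland (1982) and Mammen (1986), see also Axelrod et al. (2020). We include a short proof that is uniform in the mean.

**Lemma 3.** *Let $N\ge1$. There is a randomized map, not depending on $\theta$, that turns a $\mathrm{Bin}(N,\theta)$ variable into one whose law is within total variation distance $r/N$ of $\mathrm{Bin}(N+r,\theta)$.*

**Proof.** By iteration it suffices to treat $r=1$. Given the count $S$, add one with probability $S/N$. This is exact for $\theta\in\{0,1\}$. Otherwise, the ratio of the resulting probability of $j$ to its $\mathrm{Bin}(N+1,\theta)$ probability is
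$$\frac{j(j-1)}{(N+1)N\theta}+\frac{(N+1-j)(N-j)}{(N+1)N(1-\theta)}=1+\binom{N+1}2^{-1}\sum_{i<i'}U_iU_{i'} .$$
Here $U_1,\dots,U_{N+1}$ are the standardized outcomes of Bernoulli trials with $j$ successes. For independent trials with mean $\theta$, this ratio has variance $\binom{N+1}2^{-1}$. The total variation distance is at most half the square root of that variance, which is less than $1/N$. $\square$

**Proof of Theorem 2.** Use the notation of Lemma 2. By uniform continuity of $R$ and the minimax theorem for finite games, there is a finitely supported prior $\pi$ on $M$ with $B(\pi)\ge V(M)-\sigma\xi$.

*Step 1: localization.* Let $w'$ be an additional sample with $r_t=\lfloor\xi N_t\rfloor$ observations on treatment $t$, and let $\hat\phi'_t$ be its estimates. Let $X(w')$ be the union of the cells that meet the set
$$\{\mu:\ |\phi_t-\hat\phi_t'|\le a(1+r_t)^{-1/2}\text{ for all }t\}.$$
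Since $1+r_t\ge\xi(1+N_t)/2$, this is a $J$-box with $J\le Ca\xi^{-1/2}$. By (5.8), $P_\mu(\mu\notin X(w'))\le C\xi$ for every $\mu$.

*Step 2: sparsification.* This step uses moment matching, as in Ghosal and van der Vaart (2001). Suppose that
$$k\ge C\ell^{3T/2}\min\{\xi^{-d/2},H\}.\tag{5.10}$$
Let $\pi'$ be the conditional law of $\mu$ under $\pi$, given $w'$ and the event $\mu\in X(w')$. By Lemma 2(b) and Carathéodory's theorem, there is a prior $\nu$ on at most $k$ points of $M\cap X(w')$ with $\int\psi\,d\nu=\int\psi\,d\pi'$.

Apply Lemma 2(a) to a Bayes rule for $\nu$, and call the result $\delta^{w'}\in\mathbb D_\xi$. Then
$$R(\delta^{w'},\pi')\le R(\delta^{w'},\nu)+Ca\sigma\xi\le V_k(M)+Ca\sigma\xi .$$
If the conditioning event has probability zero, take any $\delta^{w'}\in\mathbb D_\xi$. Outside $X(w')$ regret is at most $Ca\sigma$. Averaging over the joint law of $(\mu,w')$ gives
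$$E\,R(\delta^{w'},\mu)\le V_k(M)+Ca\sigma\xi .\tag{5.11}$$

*Step 3: removing the additional sample.* Given $w$ alone, use Lemma 3 to simulate the number of successes in $N_t+r_t$ trials for each $t$ with $r_t>0$. Split the trials at random into groups of sizes $N_t$ and $r_t$. Under every $\mu$, the resulting pair $(\tilde w,\tilde w')$ has a law within total variation distance $T\xi$ of that of $(w,w')$.

Let $\delta$ be the rule that draws a treatment from $\delta^{\tilde w'}(\tilde w)$, and let $\delta^\circ$ be as in Lemma 2(a). The losses in that lemma are truncated at $4a\sigma$, so the simulation error costs at most $4aT\sigma\xi$. With (5.11),
$$V(M)-\sigma\xi\le R(\delta^\circ,\pi)\le E\,R(\delta^{w'},\mu)+Ca\sigma\xi\le V_k(M)+Ca\sigma\xi .$$

Finally, apply this conclusion with $c\xi/\sqrt{\ln(1/\xi)}$ in place of $\xi$. For small $c$ the error becomes at most $\xi\sigma$. The power of the logarithm in (5.10) becomes at most $3T/2+d/4\le2T$. $\square$

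**Proof of Theorem 3. (i)** We use a resisting oracle, as in Nemirovski and Yudin (1983). Put $A=\frac18(H/(n+1))^{1/d}$ and $\Delta=\sigma/16$. Form a grid for $(\mu_2,\dots,\mu_T)$ in $[5/8,3/4]\times[1/4,3/8]^{T-2}$ with spacing $A\sigma_t$ in coordinate $t$. It has at least $H/(8A)^d=n+1$ points. Select $n+1$ of them and call them sites. Each site carries two twin states, with $\mu_1=\mu_2\pm\Delta$.

The sampling laws of two twins have divergence at most $10N_1(2\Delta)^2<1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Their best treatments differ, and any mistake loses at least $\Delta$. Every rule therefore has regret at least $\Delta/4=\sigma/64$ at one of them.

Start with all $2(n+1)$ states. Answer each query with the lexicographically first maximizer among the remaining states, and delete its twin. After $n$ rounds, some site still has both states. There, keep a state at which the output has regret at least $\sigma/64$. At any other such site, keep either state. The resulting set $M$ has one state per site and contains all the answers. Each answer was the first maximizer over a superset of $M$, so it is the correct answer for $M$.

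A policymaker who knows $M$ can identify the true site from the sample means whenever $Z<A/2$. She then chooses the best treatment, and she can always confine herself to treatments 1 and 2. By (5.8), $V(M)\le24T\Delta e^{-A^2/4}$, which implies the stated bound.

**(ii)** We use the center-of-gravity method, see Bubeck (2015, Section 2.1). Apply Lemma 2(b) to the whole cube, so that $r\le CH\ell^{T+1/2}$. The maps $\psi$ and $z$ and the convex set $\mathcal Z_1=z(\mathbb D_\xi)$ do not depend on $M$. Volumes are taken in the affine hull of $\mathcal Z_1$.

In round $i$, submit a rule $\delta^i\in\mathbb D_\xi$ for which $z(\delta^i)$ is the centroid of $\mathcal Z_i$. On receiving $\mu^i$, set
$$\mathcal Z_{i+1}=\{x\in\mathcal Z_i:\ \psi(\mu^i)'x<\psi(\mu^i)'z(\delta^i)\},$$
and stop if this set is empty. By Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

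Let $\delta^\circ$ come from applying Lemma 2(a) to a minimax regret rule. The set $(1-\xi)z(\delta^\circ)+\xi\mathcal Z_1$ has at least a fraction $\xi^r$ of the volume of $\mathcal Z_1$. One of its points is therefore removed in some round $i\le C(r+1)\ell$. Write that point as $z(\delta')$, where $\delta'=(1-\xi)\delta^\circ+\xi\delta''$ and $\delta''\in\mathbb D_\xi$. By Lemma 2,
$$\max_{\mu\in M}R(\delta^i,\mu)=R(\delta^i,\mu^i)\le R(\delta',\mu^i)+Ca\sigma\xi\le V(M)+Ca\sigma\xi .$$
Output the submitted rule with the smallest $R(\delta^i,\mu^i)$. Rescaling $\xi$ as in the previous proof completes the argument, since $T+3/2\le2T$. $\square$

**Proof of Theorem 4.** Constants may now depend on $C_0$, $\eta$, and $\xi$. Call the points $q\in\Gamma$ *columns*, and let $g_m(q)$ be the probability that $\delta^m$ chooses treatment 2 when $\mu_2=q$.

Call the state $(0,q)$ a *plus* at $q$. Its regret is $q(1-g_m(q))$. Call $(1,q)$ a *minus* at $q$. Its regret is $(1-q)g_m(q)$. The larger of the two is at least $q(1-q)$, so $\bar R^m\ge1/5$ for small $\varepsilon$. Every best response of nature is therefore a plus or a minus.

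Put $W_m=\prod_{i=2}^m(1-\alpha_i)^{-1}$ and $\omega_m=\alpha_mW_m$, so that $\nu^m=W_m^{-1}\sum_{i\le m}\omega_iI(\mu^i)$. The $\omega_m$ are nondecreasing because $\alpha_{m+1}^{-1}-\alpha_m^{-1}\le1$.

*Reduction to labels.* Let $S_m(q)=q\nu^m(0,q)-(1-q)\nu^m(1,q)$. We exclude all $\varepsilon$ for which $S_m(q)=0$ at a played column after some finite sequence of plays. We also exclude all $\varepsilon$ for which $\mathrm{KL}(j\varepsilon,i\varepsilon)=\mathrm{KL}(j\varepsilon,l\varepsilon)$ for some integers $0<i<j<l<1/\varepsilon$. Both sets are countable. For the second, note that the difference of the two sides is analytic in $\varepsilon$ and unbounded as $\varepsilon\uparrow1/l$.

After iteration $m$, each column $q$ has a unique *nearest* played column $q'$, the one that minimizes $\mathrm{KL}(q,q')$. Define the *label* $\lambda_m(q)$ to be 1 if $S_m(q')>0$ and 0 otherwise.

The Bayes response follows the sign of $\sum_{x\in\Gamma}S_m(x)x^{n_2}(1-x)^{N_2-n_2}$. When $\mu_2=q$ and $N_2\to\infty$, the term with $x=q'$ dominates with probability tending to one. There are finitely many sequences of at most $K\varepsilon^{-1/\eta}$ plays. So for large $N_2$, throughout this horizon, $\delta^m_{BR}$ chooses treatment 2 at $q$ with a probability within $\zeta=\varepsilon/100$ of $\lambda_m(q)$. Consequently, for $1\le s<m$,
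$$\Big|g_m(q)-\frac{W_s}{W_m}g_s(q)-\sum_{i=s+1}^m\frac{\omega_i}{W_m}\lambda_{i-1}(q)\Big|\le\zeta,\qquad\frac{W_s}{W_m}\le\exp\Big(-\sum_{i=s+1}^m\alpha_i\Big).\tag{5.12}$$

Call an iteration a *switch* if it changes the label of the column played. Once a column has been played, its label changes only through plays at that column. Successive switches at one column are therefore plays of opposite signs.

*A basic inequality.* Let
$$O_m=\sum_q\min\{q\nu^m(0,q),\,(1-q)\nu^m(1,q)\}\le\tfrac14 .$$
The sequence $W_mO_m$ is nondecreasing. Let $x_i$ be the loss at $\mu^i$ from following the label $\lambda_{i-1}$ of its column. The update of the rule gives $W_i\bar R^i\le W_{i-1}\bar R^{i-1}+\omega_i(x_i+\zeta)$.

If $x_i>0$ and $i$ is not a switch, the new mass is added to the smaller term of its column's minimum, and that term stays smaller. In this case $W_iO_i-W_{i-1}O_{i-1}=\omega_ix_i$. Summing over $i$ and using $\omega_i\le\omega_m$ gives
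$$\bar R^m\le O_m+\frac{W_s}{W_m}+\alpha_m\,\#\{\text{switches in }(s,m]\}+\zeta .\tag{5.13}$$

**(i)** Put $\Lambda=\ln(1/\varepsilon)$. Fix $n$ in the stated range and let $b=1/\alpha_n$. Uniformly in $n$, as $\varepsilon\to0$, we have $b\to\infty$, $b\Lambda^5=o(n)$, and $\varepsilon b\Lambda\to0$. If the label of $q$ is constant over the $r$ iterations preceding $m\le n$, then (5.12) gives
$$\bar R^m\ge\min\{q,1-q\}-e^{-r/b}-\zeta .\tag{5.14}$$

Let $\mathcal J$ be the set of columns within $\xi/4$ of $1/2$, and let $\tau=\lceil b\ln(4/\xi)\rceil$. Suppose more than $\tau+1$ columns of $\mathcal J$ have been played by iteration $n$. Then one of them was not played in iterations $n-\tau,\dots,n$, and (5.14) gives $\bar R^n\ge1/2-\xi$.

It remains to rule out that at most $\tau+1$ columns of $\mathcal J$ have been played. Assume this is the case. Put $X=400\ln(4/\xi)$ and $\theta=e^{-3X}/8$. Call iteration $m$ *regular* if $\bar R^m\ge1/2-\theta$.

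*Step 1: almost all iterations are regular.* Within $\theta/2$ of $1/2$ there is an interval of length at least $c/b$ that contains no played column. Fix a column $q^*$ in it. After iteration $m$, let $u_m<q^*<v_m$ be the adjacent played columns. On a side with no played column, use the extreme point of $\Gamma$.

Between two adjacent played columns $u<v$, the label can jump only at the point where the nearest column changes. By (5.1), that point is the mean of the density on $[u,v]$ proportional to $1/x+1/(1-x)$. The middle half of $[u,v]$ has probability at least $1/(2+2\Lambda)$ under this density. Indeed, $1/x$ integrates to at least $(v-u)/(2v)$ over the middle half and to at most $(1+\Lambda)(v-u)/v$ over $[u,v]$, and $1/(1-x)$ is symmetric. The point is thus at distance at least
$$\kappa(v-u),\qquad\kappa=1/(8+8\Lambda),\tag{5.15}$$
from both ends. If one side of $q^*$ has no played column, the label is constant on $[u_m,v_m]$.

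Divide the iterations into phases. A phase that starts with $v_m-u_m=l$ ends when this length falls below $(1-\kappa/4)l$, or when one side of $q^*$ is played for the first time. There are at most $C\Lambda^2$ phases.

Consider a play at a column $q$ of the current interval $[u,v]$ that does not end the phase. It lies within $\kappa l/4$ of $u$ or $v$. By (5.15), all jumps of the label inside $[u,v]$ during the phase have been at least $\kappa l/2$ from both ends. Since $\kappa l/4>\varepsilon$, the column $q$ and its grid neighbors in $[u,v]$ have had equal labels throughout the phase. By (5.12), after the first $Cb\Lambda$ iterations of the phase their values of $g$ differ by at most $\varepsilon/10$.

A best-response plus has $1-g(q)\ge1/5$. So if $q<v$, a plus at $q+\varepsilon$ would have strictly larger regret than a plus at $q$. Likewise, if $q>u$, a minus at $q-\varepsilon$ would beat a minus at $q$. For the rest of the phase, the only plays in $[u,v]$ are therefore a minus at $u$ and a plus at $v$. These change the label of $q^*$ at most once.

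Now apply (5.14) to $q^*$ with $r=\lceil b\ln(4/\theta)\rceil$. It follows that the irregular iterations up to $n$ lie in at most $C\Lambda^2$ intervals, each of length at most $Cb\Lambda$. Their number $E$ is at most $Cb\Lambda^3$.

*Step 2: there are many switches.* A regular plus requires $q\ge1/2-\theta$, and a regular minus requires $q\le1/2+\theta$. If one column receives both, then $g(q)\le4\theta$ at the plus and $g(q)\ge1-4\theta$ at the minus. After iteration $n/2$ we have $\alpha_i\le2/b$, so each of $g(q)$ and $1-g(q)$ retains at least a fraction $e^{-3/b}$ of its value per iteration. Hence regular plays of opposite signs at one column in $(n/2,n]$ are at least $Xb$ iterations apart.

Split $(n/2,n]$ into blocks of $\lceil3b\rceil$ iterations. By Step 1, at least $n/(10b)$ blocks are entirely regular. In such a block $(s,m]$ no column receives both signs, so $O_m\le W_s/W_m\le e^{-3}$. Since $\bar R^m\ge1/2-\theta$, (5.13) shows that the block contains at least $b/10$ switches. Thus $(n/2,n]$ contains at least $n/100$ switches.

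*Step 3: there are few switches.* By the spacing found in Step 2, the number of switches in $(n/2,n]$ at columns of $\mathcal J$ is at most
$$(\tau+1)\Big(1+\frac n{Xb}\Big)+2E\le\frac n{200}+o(n).$$

Consider the columns to the left of $\mathcal J$, where every regular play is a minus. At most $E$ switches there are irregular. A regular switch at a previously played column undoes a label set by an irregular plus at that column, so there are at most $E$ of these as well.

Any remaining switch is a first play at a column $q$ whose nearest played column $q'$ has label 1. By (5.15), it multiplies the distance from $q'$ to the next played column on that side by at most $1-\kappa$, unless no such column existed before. Each $q'$ therefore accounts for at most $C\Lambda^2$ switches. At most $E$ such columns $q'$ lie to the left of $\mathcal J$, and at most $\tau+1$ lie in $\mathcal J$. If $q'$ lies to the right of $\mathcal J$, the interval that shrinks is the one containing $\mathcal J$, and this happens at most $C\Lambda^2$ times in total.

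The columns to the right of $\mathcal J$ are treated symmetrically. So there are at most $Cb\Lambda^5=o(n)$ switches outside $\mathcal J$. For small $\varepsilon$, the total contradicts Step 2.

**(ii)** Let $s=\lceil(K'/\varepsilon)^{1/\eta}\rceil$ for a large constant $K'$. Let $m$ be the first index with $\sum_{i=s+1}^m\alpha_i\ge\ln(4/\xi)$. Since $\alpha_i\ge1/(C_0+i)$, we have $m\le Cs$.

Suppose that $\bar R^i>1/4+\xi$ for all $i\in(s,m]$. Between a plus and a minus at $q$, the value $g(q)$ must then move by at least
$$\frac{1/4+\xi}{q(1-q)}-1\ge4\xi .$$
It moves by at most $\alpha_i$ in iteration $i$. Each column therefore has at most $1+(1+\ln(4/\xi))/(4\xi)$ switches in $(s,m]$. There are at most $1/\varepsilon$ columns, and $\alpha_m\le\varepsilon/K'$. For large $K'$, (5.13) gives $\bar R^m\le1/4+\xi/2+\zeta<1/4+\xi$, a contradiction. $\square$
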